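# The Exact Regret Against Linear Controllers in LQR Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Linear Quadratic Regulator (LQR) with bounded i.i.d. noise, how much can a stabilizing feedback gain save over the Riccati gain if it is chosen after the noise is revealed? The answer of Goel and Hassibi is $o(T)$ over $T$ rounds. We compute the leading term, with its constant, for stabilizable and detectable systems. We impose no stability margin and no norm bound on the gain. The answer depends on the number $d$ of reachable state directions which the Riccati controller leaves unexcited. If $d=0$, the regret converges in law to a weighted chi-square variable, and its mean converges to an explicit constant. If $d=1$, the regret is asymptotic to an explicit multiple of $\log\log T$. If $d\ge2$, it is asymptotic to $2\lfloor d/2\rfloor\|G\|_\infty^2\log T$. Here $G$ is the transfer function whose squared $H_2$ norm is the regret per round against the unconstrained offline policy.

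## 1 Introduction

We consider a linear dynamical system which starts at $x_0=0$ and follows
$$x_{t+1}=Ax_t+Bu_t+w_t .$$
The matrices $A,B$ are known, $x_t\in\mathbb R^n$ is the state, $u_t\in\mathbb R^m$ is the control, and the noise $w_t$ is i.i.d. with mean zero and covariance $W$. Round $t$ costs $x_t^\top Qx_t+u_t^\top Ru_t$, and $\mathrm{cost}_T$ denotes the total over $t=0,\dots,T-1$.

Classical control judges a policy by its mean cost under random noise ($H_2$) or by its cost under the worst noise ($H_\infty$). Online learning uses *policy regret*, the excess cost over a comparator selected once the noise is known. Goel and Hassibi (2020) studied this quantity for three policies:

1. The **optimal online** policy $u_t=-K_\star x_t$, where $K_\star$ is the Riccati gain.
2. The **optimal offline linear** policy $u_t=-Kx_t$, where $K$ is the best stabilizing gain for the realized noise.
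3. The **optimal offline** policy, which plays the best control sequence for the realized noise.

Their main theorem says that the first two policies have the same limiting average cost, and hence the same linear regret against the third. In terms of
$$\mathrm{Reg}_T=\mathrm{cost}_T(K_\star)-\inf_{K\text{ stabilizing}}\mathrm{cost}_T(K),$$
it says that $\mathrm{Reg}_T=o(T)$. We determine the actual size of $\mathrm{Reg}_T$. The difficulty is that the objective is nonconvex and the set of gains is not compact. The best gain may be very large, and its closed-loop poles may approach the unit circle as $T$ grows.

### 1.1 Contributions of this paper

Let $P$ solve the Riccati equation, and put $H=R+B^\top PB$ and $F=A-BK_\star$. Factor $W=VV^\top$ and define
$$G(z)=V^\top P(I-zF)^{-1}BH^{-1/2},\qquad \gamma=\max_{|z|=1}\|G(z)\|,\qquad \gamma_\pm=\max_{z=\pm1}\|G(z)\| .$$
Let $\Sigma=\sum_{j\ge0}F^jW(F^\top)^j$, and let $\mathcal R$ be the span of the columns of all $A^jB$ and $A^jV$. We call
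$$d=\dim\mathcal R-\operatorname{rank}\Sigma$$
the number of *idle directions*. These directions can be reached, but the optimal online policy never uses them. Our main result, Theorem 11, gives
$$\mathbb E\,\mathrm{Reg}_T=\begin{cases}c_\star+o(1)&\text{if } d=0,\\ (2\gamma_\pm^2+o(1))\log\log T&\text{if } d=1,\\ (2\lfloor d/2\rfloor\gamma^2+o(1))\log T&\text{if } d\ge2.\end{cases}$$

First, in Section 5.2 we treat $d=0$, which includes every system with $W\succ0$. We find $c_\star$ in closed form and identify the limit law of the regret (Theorem 7).

Second, in Sections 5.3 and 5.4 we prove matching upper and lower bounds for $d\ge1$ (Theorems 8 and 10). An offline gain can use two idle directions to build a resonator and tune it to the most favorable of about $T$ frequencies. With one idle direction it can only choose among about $\log T$ time scales.

Third, in Section 6 we collect the pairwise regrets, and we check that no causal policy improves on $K_\star$ by more than a constant in expectation. The constants for $d\ge1$ are therefore optimal over all online algorithms.

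All three regimes occur in one family. Take $A=0$, $B=Q=R=I_n$, and unit-variance noise in the first coordinate only. Then $d=n-1$. The expected regret tends to $1/2$ for $n=1$. It is asymptotic to $\log\log T$ for $n=2$, and to $\lfloor(n-1)/2\rfloor\log T$ for $n\ge3$.

The limits depend on the noise only through $W$. One degenerate case is not fully resolved: if $d=1$ and $G(1)=G(-1)=0$ but $G\not\equiv0$, we obtain only $o(\log\log T)$.

## 2 Related work

### 2.1 Optimal control

We use the following classical facts (Kalman, 1960; Anderson and Moore, 1990).

**Theorem 1 (Kalman).** *Let $(A,B)$ be stabilizable, $(A,Q^{1/2})$ detectable, and $R\succ0$. The equation*
$$P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA$$
*has a unique solution $P\succeq0$. The gain $K_\star=H^{-1}B^\top PA$ is stabilizing and attains the optimal average cost $\operatorname{Tr}(PW)$. If $x^\top P_\tau x$ is the least cost of $\tau$ noiseless rounds from the state $x$, then $P_\tau\to P$.*

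Goel and Hassibi (2020) derived the optimal offline policy and its average cost. Yu et al. (2020) extended this to finite prediction windows. For the offline linear policy, Goel and Hassibi prove concentration for each fixed stabilizing gain and then pass to the minimum. That step needs an estimate which is uniform in the gain. We prove such an estimate and do not rely on their theorem.

### 2.2 Online learning and control

Agarwal, Hazan and Singh (2019) obtain polylogarithmic regret under stochastic noise, against the gain with the least *expected* cost. Foster and Simchowitz (2020) obtain $O(\log^3T)$ regret against a gain chosen in hindsight, even under adversarial noise. Simchowitz (2020) extends polylogarithmic regret to changing strongly convex costs.

The $O(\log^3T)$ bound is the strongest earlier one we know of for our question. These works fix a stability margin and a norm bound for the comparator. Our noise model is narrower than the adversarial one, but we allow every stabilizing gain and obtain exact constants.

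### 2.3 Time series and probability

The three regimes have statistical counterparts. The case $d=0$ resembles the theorem of Wilks (1938). The case $d=1$ resembles the likelihood ratios with an unidentified parameter studied by Hannan (1982), for a cancelling pole and zero, and by Hartigan (1985). The case $d\ge2$ resembles the maximum of the periodogram (An, Chen and Hannan, 1983).

We also borrow several techniques. Lemma 2 is a completion of squares, close to the advantage decomposition of Foster and Simchowitz. Lemma 4 uses the block small-ball idea of Simchowitz et al. (2018), and Theorem 5 uses Dudley's chaining. Lemma 9 uses Lindeberg replacement with a smoothed maximum (Chatterjee, 2005; see also Chernozhukov, Chetverikov and Kato, 2013). Theorem 10 uses the eigenvector assignment of Moore (1976).

## 3 Model and preliminaries

### 3.1 Control setting

We assume the hypotheses of Theorem 1, with $Q\succeq0$. The noise is i.i.d., bounded and centered, with $W\ne0$. We write $w_t=V\omega_t$, where $V\in\mathbb R^{n\times k}$ has full column rank and $\omega_t$ is bounded with identity covariance. We set $\omega_t=0$ for $t<0$.

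A gain $K$ is *stabilizing* if $F_K=A-BK$ has spectral radius less than one. We write $\tilde B=BH^{-1/2}$. The trajectory of $K_\star$ is denoted by $x^\star$, and it is uniformly bounded.

Every trajectory stays in $\mathcal R$, which is invariant under every $F_K$. On $\mathbb R^n/\mathcal R$ all the $F_K$ induce the same stable map. Restricting the system to $\mathcal R$ therefore preserves the hypotheses, $G$, $d$ and the regret. **From now on we assume $\mathcal R=\mathbb R^n$.** The range $\mathcal S$ of $\Sigma$ is spanned by the columns of $V,FV,\dots,F^{n-1}V$. It is $F$-invariant and has dimension $n-d$.

*Remark.* Goel and Hassibi write their minimum over all gains, while their proof considers stabilizing ones. The restriction is needed. Take $A=0$, $B=Q=W=I_2$ and $R=I_2/9$, so that $\operatorname{Tr}(PW)=2$. Let $v$ be a unit vector orthogonal to $\sum_s3^{-s}w_s$, and let $K=-3vv^\top$. Then $v^\top x_t=-\sum_{j\ge0}3^{-j-1}v^\top w_{t+j}$. By the ergodic theorem, the average cost of $K$ tends almost surely to $1+2/8<2$.

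### 3.2 Notation and terminology

A *filter* is a matrix power series $f(z)=\sum_{j\ge0}f_jz^j$. It acts on signals by $(fy)_t=\sum_{j\le t}f_jy_{t-j}$. We write
$$\langle y,y'\rangle_T=\sum_{t<T}y_t^\top y'_t,\qquad \|y\|_T^2=\langle y,y\rangle_T,\qquad |f|_T^2=\sum_{j<T}\|f_j\|_F^2 .$$
The $H_2$ norm is $|f|=\lim_T|f|_T$, and the $H_\infty$ norm is $\|f\|_\infty=\sup_{|z|<1}\|f(z)\|$. Parseval's identity and causality give $\|gy\|_T\le\|g\|_\infty\|y\|_T$ and $|gf|_T\le\|g\|_\infty|f|_T$.

For a $k\times k$ filter with $f_0=0$, the *score*
$$M_T(f)=\langle\omega,f\omega\rangle_T$$
is a martingale in $T$.

The positive constants $c,C$ may change from line to line. They may depend on the system, the noise law and parameters declared fixed, but never on $T$ or on the gain. We take $T$ sufficiently large throughout.

Real martingale differences satisfy $\|\sum_tX_t\|_{L^p}^2\le(p-1)\sum_t\|X_t\|_{L^p}^2$ for $p\ge2$ (Rio, 2009). Together with Minkowski's inequality, this gives, for deterministic $f$,
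$$\|(f\omega)_t\|_{L^p}\le C\sqrt p\,|f|_{t+1},\qquad \big\|\|f\omega\|_T\big\|_{L^p}\le C\sqrt{pT}\,|f|_T,\qquad \|M_T(f)\|_{L^p}\le Cp\sqrt T\,|f|_T. \tag{1}$$
We use (1) through the inequalities $\Pr(|X|>e\|X\|_{L^p})\le e^{-p}$ and $\|\max_{i\le N}|X_i|\|_{L^p}\le N^{1/p}\max_i\|X_i\|_{L^p}$.

## 4 Deviations from the optimal online policy

### 4.1 The cost of a deviation

For any control sequence $u$, define its *deviation* $e_t=-H^{1/2}(u_t+K_\star x_t)$. Then $x_{t+1}=Fx_t-\tilde Be_t+w_t$, so
$$x=x^\star-z(I-zF)^{-1}\tilde Be. \tag{2}$$
For the gain $K=K_\star+\Delta$ we have $e=h^K\omega$, where
$$h^K(z)=zH^{1/2}\Delta(I-zF_K)^{-1}V,\qquad (I-zF_K)^{-1}V=(I-zF)^{-1}(V-\tilde Bh^K). \tag{3}$$
In this case $\langle\omega,Ge\rangle_T=M_T(Gh^K)$.

**Lemma 2.** *Every control sequence satisfies*
$$\mathrm{cost}_T(K_\star)-\mathrm{cost}_T(u)=2\langle\omega,Ge\rangle_T-\|e\|_T^2+x_T^\top Px_T-x_T^{\star\top}Px_T^\star. \tag{4}$$
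*For each fixed $\varepsilon\in(0,1)$ there are constants $\tau,C$ such that every control sequence satisfies*
$$\mathrm{cost}_T(K_\star)-\mathrm{cost}_T(u)\le2\langle\omega,Ge\rangle_{T-\tau}-(1-\varepsilon)\|e\|_{T-\tau}^2+C. \tag{5}$$

*Proof.* The Riccati equation gives
$$x_t^\top Qx_t+u_t^\top Ru_t+x_{t+1}^\top Px_{t+1}-x_t^\top Px_t=\|e_t\|^2+2w_t^\top Px_{t+1}-w_t^\top Pw_t .$$
Sum over $t$, subtract from the same sum for $K_\star$, and apply (2). This gives (4).

For (5), choose $\tau$ with $\|P-P_\tau\|\le\eta$, and put $x=x_{T-\tau}$. Delete the noise in the last $\tau$ rounds while keeping the controls fixed. This changes the square root of the cost of those rounds by at most a constant. Their actual cost is therefore at least
$$x^\top P_\tau x-C\|x\|\ge x^\top Px-2\eta\|x\|^2-C .$$
By (2), $\|x\|^2\le C_0(1+\|e\|_{T-\tau}^2)$, with $C_0$ independent of $\tau$. The last $\tau$ rounds cost $K_\star$ at most a constant. Now apply (4) at time $T-\tau$ and take $\eta=\varepsilon/(2C_0)$. ∎

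### 4.2 A uniform bound for rational filters

Fix $\rho\in(0,1)$ and $0\le\nu\le n$. Let $\mathcal H_\nu(\rho)$ be the set of $m\times k$ filters $h=\Xi/q$ such that:

- $\Xi$ is a real matrix polynomial of degree at most $n$, with $\Xi(0)=0$;
- $q(z)=\prod_{i=1}^n(1-\lambda_iz)$ is real, with all $|\lambda_i|\le1$;
- at most $\nu$ of the *poles* $\lambda_i$ have modulus greater than $\rho$.

By Cramer's rule, $h^K\in\mathcal H_n(\rho)$ for every stabilizing $K$. We put
$$N_\nu=T^{\lfloor\nu/2\rfloor}(\log T)^\nu,\qquad \mathcal U=\{h\in\mathcal H_\nu(\rho):|h|_T=1\}.$$

**Lemma 3.** *For $0<\delta\le1$, the set $\mathcal U$ contains a $\delta$-net for $|\cdot|_T$ with at most $N_\nu(C/\delta)^C$ elements.*

*Proof.* Say that $\lambda'$ in the closed unit disc *rounds* $\lambda$ if $|\lambda-\lambda'|\le\delta\max(1-|\lambda'|,1/T)$. In that case the first $T$ coefficients of
$$\frac{1-\lambda z}{1-\lambda'z}-1=\frac{(\lambda'-\lambda)z}{1-\lambda'z}$$
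have absolute sum at most $\delta$.

Split the disc into annuli on which $\max(1-|\lambda|,1/T)$ varies by a factor of at most two. This shows that $CT/\delta^2$ points round the whole disc, and that $C(\log T)/\delta$ real points round $[-1,1]$. Poles of modulus at most $\rho$ need only $C/\delta^2$ points.

Round real poles to real points, and conjugate pairs to conjugate pairs. At most $\lfloor\nu/2\rfloor$ pairs and at most $\nu$ real poles lie outside radius $\rho$. We thus obtain at most $N_\nu(C/\delta)^{2n}$ real denominators $q'$. By Young's inequality, each $h=\Xi/q\in\mathcal U$ satisfies $|h-\Xi/q'|_T\le(1+\delta)^n-1$ for one of them.

For fixed $q'$, the filters $\Xi/q'$ form a vector space of dimension at most $nmk$. Its ball of radius $2^n$ has a $\delta$-net of size $(C/\delta)^{nmk}$. Rescaling $\delta$ and moving the net points into $\mathcal U$ completes the proof. ∎

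**Lemma 4.** *For $h\in\mathcal U$ and every integer $1\le b\le T/(2n)$,*
$$\Pr\big(\|h\omega\|_T^2\le cTb^{-2n}\big)\le e^{-cb}.$$

*Proof.* Let $L=\lfloor T/(2nb)\rfloor$. The sequence $(h_j)_{j\ge1}$ obeys the recurrence with characteristic polynomial $\prod_i(\zeta-\lambda_i)$, and this polynomial divides $\prod_i(\zeta^L-\lambda_i^L)$.

Hence, for $1\le l\le L$, the generating function of $(h_{l+jL})_{j\ge0}$ is a polynomial of degree less than $n$ divided by $\prod_i(1-\lambda_i^Lz)$. The coefficients of the numerator have norm at most $2^n\max_{i<n}\|h_{l+iL}\|_F$. The $j$th coefficient of the reciprocal of the denominator has modulus at most $(j+1)^{n-1}$. Thus
$$\|h_{l+jL}\|_F\le C(j+1)^{n-1}\max_{0\le i<n}\|h_{l+iL}\|_F .$$
Square, and sum over $l$ and over $j\le T/L$. Since $|h|_T=1$, we get $\sum_{j\le nL}\|h_j\|_F^2\ge cb^{1-2n}$.

Take $b$ consecutive blocks of $2nL$ rounds. Given the noise before a block, the restriction of $h\omega$ to that block is $y+Y$. Here $y$ is fixed, and $Y$ is centered and linear in the noise of the block. We have
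$$\mathbb E\|Y\|^2\ge nL\sum_{j\le nL}\|h_j\|_F^2\ge cTb^{-2n}.$$
The first bound in (1), with $p=4$, gives $\mathbb E\|y+Y\|^4\le C(\mathbb E\|y+Y\|^2)^2$. By the Paley–Zygmund inequality, $\|y+Y\|^2\ge\frac12\mathbb E\|Y\|^2$ with conditional probability at least $c$. All $b$ blocks fail with probability at most $(1-c)^b$. ∎

For a real $k\times m$ filter $g$ with summable coefficients, define
$$\Lambda_T(g,\nu,\rho)=\sup_{h\in\mathcal H_\nu(\rho)}\frac{M_T(gh)^2}{\|h\omega\|_T^2},$$
with $0/0=0$. By Cauchy–Schwarz, $\Lambda_T\le CT$. We prove:

**Theorem 5.** *Fix $g,\nu,\rho$ and $\varepsilon>0$. For every $0\le s\le2\log T$, the following two bounds hold with probability at least $1-e^{-s}$:*
$$\Lambda_T(g,\nu,\rho)\le(2\|g\|_\infty^2+\varepsilon)(\log N_\nu+s)+C,$$
$$|h|_T\le C(\log T)^nT^{-1/2}\|h\omega\|_T\quad\text{for all }h\in\mathcal H_\nu(\rho).$$
*Consequently*
$$\mathbb E\big(\Lambda_T(g,\nu,\rho)-(2\|g\|_\infty^2+\varepsilon)\log N_\nu\big)_+\le C. \tag{6}$$

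*Proof.* By homogeneity it suffices to consider $h\in\mathcal U$. Put $\mu=\log N_\nu+s+\mu_0$, where $\mu_0$ is a large constant chosen at the end. The constants below do not depend on $\mu_0$, and $\mu\le C\log T$ for large $T$. Let $\delta=\mu^{-n-3}$, and let $\mathcal N_j$ be the $2^{-j}\delta$-net of Lemma 3. Then $|\mathcal N_0|\le N_\nu\mu^C$ and $\log|\mathcal N_j|\le C(\mu+j)$.

*Reduction to the net.* Consider the seminorm $Z(f)=|M_T(gf)|+\|f\omega\|_T$. Apply (1), with $p=C(\mu+j)$, to every difference of a point of $\mathcal N_j$ and a point of $\mathcal N_{j+1}$ at distance at most $2^{1-j}\delta$. Take a union bound, and sum along the successive approximations of $h$. Outside an event of probability $e^{-\mu}$, every $h\in\mathcal U$ has an $h'\in\mathcal N_0$ with
$$Z(h-h')\le C\sqrt T\sum_{j\ge0}(\mu+j)2^{-j}\delta\le C\mu^{-n-2}\sqrt T .$$

Next apply (1), and Lemma 4 with $b=\lceil C\mu\rceil$. Outside an event of probability $3e^{-\mu}$, every $h'\in\mathcal N_0$ satisfies
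$$c\mu^{-n}\sqrt T\le\|h'\omega\|_T\le C\mu\sqrt T,\qquad \max_{t<T}\|(gh'\omega)_t\|\le C\log T. \tag{7}$$
Therefore
$$Z(h-h')\le C\mu^{-2}\|h'\omega\|_T. \tag{8}$$
For large $\mu_0$, (7) and (8) give the second claim of the theorem.

*The bound on the net.* Fix $h'\in\mathcal N_0$. Let $y_t=(gh'\omega)_t$ if this vector obeys the bound in (7), and let $y_t=0$ otherwise. Then $y_t$ is determined by the noise before round $t$, and $\|y\|_T\le\|g\|_\infty\|h'\omega\|_T$.

For $0<\alpha\le T^{-1/3}$, the quantity $\alpha\omega_t^\top y_t$ tends to zero uniformly. Taylor's formula gives
$$\mathbb E\big[e^{\alpha\omega_t^\top y_t}\mid\omega_0,\dots,\omega_{t-1}\big]\le\exp\big((1+o(1))\alpha^2\|y_t\|^2/2\big).$$
Put $\beta=\|g\|_\infty^2+\varepsilon/4$. Markov's inequality for the resulting exponential supermartingale shows that, with probability at least $1-e^{-v}$,
$$\langle\omega,y\rangle_T\le\frac v\alpha+\frac{\alpha\beta}2\|h'\omega\|_T^2. \tag{9}$$

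Take $v=\mu+C\log\mu$, with $C$ large enough that $\mu^2|\mathcal N_0|e^{-v}\le e^{-s-\mu_0}$. The best value of $\alpha$ in (9) is $\sqrt{2v/\beta}/\|h'\omega\|_T$. Under (7), it lies in a deterministic interval whose endpoints have ratio at most $C\mu^{n+1}$ and are $o(T^{-1/3})$. Cover this interval by a geometric grid of ratio $1+1/\mu$, which has at most $\mu^2$ points. Impose (9) for all grid points and all $h'\in\mathcal N_0$. Then
$$M_T(gh')\le(1+1/\mu)\sqrt{2\beta v}\,\|h'\omega\|_T .$$
By (8) and the symmetry $\mathcal U=-\mathcal U$,
$$\Lambda_T^{1/2}\le\frac{(1+1/\mu)\sqrt{2\beta v}+C\mu^{-2}}{1-C\mu^{-2}}\le\sqrt{(2\|g\|_\infty^2+\varepsilon)\mu}$$
when $\mu_0$ is large. The total failure probability is at most $5e^{-s-\mu_0}\le e^{-s}$.

To obtain (6), integrate the tail over $0\le s\le2\log T$. On the remaining event, which has probability at most $T^{-2}$, use $\Lambda_T\le CT$. ∎

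## 5 The optimal offline linear policy

From now on $\rho$ is a fixed number strictly between the spectral radius of $F$ and $1$. We repeatedly use $0\le\mathrm{Reg}_T\le\mathrm{cost}_T(K_\star)\le CT$.

### 5.1 The structure of competitive gains

Call a stabilizing gain *competitive* if $\mathrm{cost}_T(K)\le\mathrm{cost}_T(K_\star)$. We show that such a gain can bring at most $d$ poles near the unit circle. Let $\delta_T=(\log T)^{n+1}/\sqrt T$.

**Lemma 6.** *On an event $\Omega_T$ of probability at least $1-2T^{-2}$, every competitive gain has $h^K\in\mathcal H_d(\rho)$. If $d=0$, it also has $\|K-K_\star\|\le C\delta_T$.*

*Proof.* Use (5) with $\varepsilon=1/2$. Apply Theorem 5 at horizon $T-\tau$, with $g=G$, $\nu=n$ and $s=2\log(T-\tau)$, and let $\Omega_T$ be the resulting event. On $\Omega_T$, a competitive gain satisfies
$$0\le C\sqrt{\log T}\,\|h^K\omega\|_{T-\tau}-\tfrac12\|h^K\omega\|_{T-\tau}^2+C .$$
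Hence $\|h^K\omega\|_{T-\tau}\le C\sqrt{\log T}$, and the second bound of Theorem 5 gives $|h^K|_{T-\tau}\le\delta_T$. The rest of the argument is deterministic.

Suppose that, along a sequence $T\to\infty$, there are stabilizing gains with $|h^K|_{T-\tau}\le\delta_T$ whose matrices $F_K$ have more than $d$ eigenvalues outside radius $\rho$. By (3), $F_K^jV\to F^jV$ for every $j$. The characteristic polynomials $\chi_K$ have bounded coefficients, so we may assume $\chi_K\to\chi$.

The function $\chi_K(\zeta)(\zeta I-F_K)^{-1}V$ is a polynomial of degree less than $n$. Expanding at infinity shows that its Laurent coefficients converge to those of $\chi(\zeta)(\zeta I-F)^{-1}V$. Choose a circle about the origin which avoids the zeros of $\chi$, with radius between the spectral radius of $F$ and $\rho$. On this circle $(\zeta I-F_K)^{-1}V\to(\zeta I-F)^{-1}V$ uniformly.

Multiply by $\zeta^j$ and integrate around the circle. This gives $\Pi_KF_K^jV\to F^jV$, where $\Pi_K$ is the spectral projector of $F_K$ for the eigenvalues inside the circle. The limits for $j<n$ span $\mathcal S$. So eventually $\operatorname{rank}\Pi_K\ge n-d$, a contradiction.

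If $d=0$, then $[V,FV,\dots,F^{n-1}V]$ has full row rank. By (3), the matrix $\mathcal C_K=[V,F_KV,\dots,F_K^{n-1}V]$ is within $C\delta_T$ of it. Since $H^{1/2}\Delta\,\mathcal C_K=[h^K_1,\dots,h^K_n]$, we get $\|\Delta\|\le C\delta_T$. ∎

### 5.2 The regret without idle directions

When $d=0$ we have $\Sigma\succ0$. Define
$$\Phi(z)=z\Sigma^{-1/2}(I-zF)^{-1}V,\qquad Y=\sum_{j\ge0}(F^\top)^jPWPF^j .$$

**Theorem 7.** *Let $d=0$. Let $a_1,\dots,a_{mn}$ be the eigenvalues of the quadratic form $U\mapsto|GU\Phi|^2$ on $\mathbb R^{m\times n}$, with the Frobenius inner product. Then $\mathrm{Reg}_T$ converges in law to $\sum_ia_iZ_i^2$, where the $Z_i$ are independent standard normal variables. Moreover $\mathbb E\,\mathrm{Reg}_T=c_\star+O((\log T)^{3n+3}/\sqrt T)$, where*
$$c_\star=\sum_ia_i=\sum_{j\in\mathbb Z}\operatorname{Tr}\big(F^{|j|}\big)\operatorname{Tr}\big(H^{-1}B^\top YF^{|j|}B\big).$$

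For a scalar system this is $c_\star=B^2P^2W(1+F^2)/\big(H(1-F^2)^2\big)$.

*Proof.* Consider the ball $\|\Delta\|\le C\delta_T$ of Lemma 6. Its gains are stabilizing, and Cauchy's formula gives $\|F_K^j-F^j\|\le C\|\Delta\|\rho^j$. Put $U=\sqrt TH^{1/2}\Delta\Sigma^{1/2}$. Then $h^K$ equals $T^{-1/2}U\Phi$ plus a filter whose $j$th coefficient is $O(\|\Delta\|^2\rho^j)$. Also $\|x_t-x_t^\star\|\le C\|\Delta\|$ for all $t$.

Define the random matrix $\zeta_T$ by $\operatorname{Tr}(U^\top\zeta_T)=T^{-1/2}M_T(GU\Phi)$ for all $U$. Let $S_j=\sum_{t<T}\omega_t\omega_{t-j}^\top$ and $\hat\Sigma=\sum_{t<T}x_t^\star x_t^{\star\top}$. Since $M_T(f)=\sum_{j\ge1}\operatorname{Tr}(f_j^\top S_j)$, identity (4) gives, throughout the ball,
$$\Big|\mathrm{cost}_T(K_\star)-\mathrm{cost}_T(K)-2\operatorname{Tr}(U^\top\zeta_T)+\|U\|_F^2\Big|\le C\Big(\delta_T+T\delta_T^3+\delta_T^2\|\hat\Sigma-T\Sigma\|+\delta_T^2\sum_{j\ge1}j\rho^j\|S_j\|\Big).$$

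Each $S_j$ with $j\ge1$ is a sum of bounded martingale differences. Up to a bounded term, so is $\hat\Sigma-F\hat\Sigma F^\top-TW$. The map $X\mapsto X-FXF^\top$ is invertible and sends $\Sigma$ to $W$. Hence $\mathbb E\|S_j\|$ and $\mathbb E\|\hat\Sigma-T\Sigma\|$ are at most $C\sqrt T$, and the right side above has mean $O(T\delta_T^3)$.

The quadratic $2\operatorname{Tr}(U^\top\zeta_T)-\|U\|_F^2$ has maximum $\|\zeta_T\|_F^2$, attained at $U=\zeta_T$. By (1), $\|\zeta_T\|_F\le C\log T$ with probability at least $1-T^{-2}$, and then the maximizer lies in the ball. Both $\mathrm{Reg}_T$ and $\|\zeta_T\|_F^2$ are always at most $CT$. With Lemma 6 we conclude that
$$\mathbb E\big|\mathrm{Reg}_T-\|\zeta_T\|_F^2\big|=O(T\delta_T^3).$$

For fixed $U$, the martingale $M_T(GU\Phi)$ has bounded increments. Its predictable variation is $\|GU\Phi\omega\|_T^2$, which is $T(|GU\Phi|^2+o(1))$ almost surely by the ergodic theorem. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) shows that $\operatorname{Tr}(U^\top\zeta_T)$ converges to a centered normal law of variance $|GU\Phi|^2$. This holds for every $U$, which gives the limit law.

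Furthermore,
$$\mathbb E\big[\operatorname{Tr}(U^\top\zeta_T)^2\big]=\frac1T\sum_{t<T}|GU\Phi|_{t+1}^2=|GU\Phi|^2+O(1/T).$$
Summing over the matrix units $U$ gives $\mathbb E\|\zeta_T\|_F^2=\sum_ia_i+O(1/T)$, and also
$$\sum_ia_i=\frac1{2\pi}\int_0^{2\pi}\|G(e^{\mathrm i\theta})\|_F^2\,\|\Phi(e^{\mathrm i\theta})\|_F^2\,d\theta .$$
The $j$th Fourier coefficients of the two factors are $\operatorname{Tr}(H^{-1}B^\top YF^{|j|}B)$ and $\operatorname{Tr}(\Sigma^{-1}F^{|j|}\Sigma)=\operatorname{Tr}(F^{|j|})$. Parseval's identity gives the formula for $c_\star$. ∎

### 5.3 The regret with idle directions: upper bounds

**Theorem 8.** *If $d\ge2$, then $\mathbb E(\mathrm{Reg}_T/\log T-2\lfloor d/2\rfloor\gamma^2)_+\to0$. If $d=1$, then $\mathbb E(\mathrm{Reg}_T/\log\log T-2\gamma_\pm^2)_+\to0$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and write $\Lambda=\Lambda_{T-\tau}$. Combining (5) with Lemma 6, and maximizing over $\|h^K\omega\|_{T-\tau}$, gives
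$$\mathrm{Reg}_T\le\frac{\Lambda(G,d,\rho)}{1-\varepsilon}+C+CT\,\mathbf 1_{\Omega_T^c}. \tag{10}$$
For $d\ge2$, apply (6) and let $\varepsilon\to0$.

For $d=1$ we must replace $\gamma$ by $\gamma_\pm$. Fix $0<\eta<1-\rho$. For $\sigma=\pm1$ write $G(z)=G(\sigma)+(1-\sigma z)G_\sigma(z)$. The filter $G_\sigma$ is analytic on a neighborhood of the closed unit disc.

A filter $h\in\mathcal H_1(\rho)$ either lies in $\mathcal H_0(1-\eta)$ or has a real pole $\lambda$ with $|\lambda-\sigma|<\eta$ for one of the two signs. In the second case,
$$Gh=G(\sigma)h+G_\sigma\,(1-\lambda z)h+(\lambda-\sigma)\,zG_\sigma h .$$
Here $(1-\lambda z)h\in\mathcal H_0(\rho)$, and multiplication by $1-\lambda z$ at most doubles the norm of a signal. Therefore
$$\Lambda(G,1,\rho)^{1/2}\le\Lambda(G,0,1-\eta)^{1/2}+\max_{\sigma=\pm1}\Big[\Lambda(G(\sigma),1,\rho)^{1/2}+2\Lambda(G_\sigma,0,\rho)^{1/2}+\eta\,\Lambda(zG_\sigma,1,\rho)^{1/2}\Big].$$
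Recall that $N_0=1$ and $N_1=\log T$. By (6), the right side is at most
$$\Big(\sqrt{2\gamma_\pm^2+\varepsilon}+C_1\eta\Big)\sqrt{\log\log T}+X_T,$$
where $C_1$ does not depend on $\eta$ or $\varepsilon$, and $\sup_T\mathbb EX_T^2<\infty$. Insert this in (10), let $T\to\infty$, and then let $\varepsilon,\eta\to0$. ∎

### 5.4 The regret with idle directions: lower bounds

We first show that the scores of filters whose memory is much shorter than $T$ behave like Gaussian variables. Let $\mathcal Z(f)=\sum_j\operatorname{Tr}(f_j^\top\Gamma_j)$, where the $k\times k$ matrices $\Gamma_j$ have independent standard normal entries. Thus $\mathcal Z(f)$ has variance $|f|^2$.

**Lemma 9.** *Fix $a\in(0,1)$. Let $\mathcal F$ be a deterministic family, depending on $T$, of at most $T^C$ real filters. Suppose each has $f_0=0$, $|f|\le C$ and $\sum_{j\ge T^{1-a}}\|f_j\|_F\le T^{-3}$. Then*
$$\mathbb E\max_{f\in\mathcal F}\|f\omega\|_T^2\le T\max_{f\in\mathcal F}|f|^2+o(T).$$
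*If the filters are $k\times k$, then also*
$$T^{-1/2}\,\mathbb E\max_{f\in\mathcal F}M_T(f)=\mathbb E\max_{f\in\mathcal F}\mathcal Z(f)+o(1).$$

*Proof.* Let $L=\lceil T^{1-a}\rceil$. Deleting the coefficients with $j\ge L$ changes every quantity in the statement by $o(1)$, so we delete them. Fix $p$ large enough that $|\mathcal F|^{3/p}\le T^{a/8}$ and $p\ge3$.

The variables $\|(f\omega)_t\|^2$ have mean at most $|f|^2$, and they are independent within each residue class of $t$ modulo $L$. By (1) and Rio's inequality on each class, the centered version of $\|f\omega\|_T^2$ has $L^p$ norm at most $C\sqrt{TL}$. Since $|\mathcal F|^{1/p}\sqrt{TL}=o(T)$, the first claim follows.

For the second claim, cut time into $J=\lfloor T/L'\rfloor$ blocks of length $L'=\lceil T^{1-a/2}\rceil$. Discard the leftover rounds and the first $L$ rounds of each block. At most $CT^{1-a/2}$ rounds are discarded. Their contribution to $T^{-1/2}M_T(f)$ has $L^p$ norm at most $CT^{-a/4}$, so it affects the expected maximum by $o(1)$.

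What remains is a sum of $J$ independent centered vectors $X_b\in\mathbb R^{\mathcal F}$. Each has $(L'-L)/T$ times the covariance of $\mathcal Z$. Its coordinates have $L^p$ norm at most $CJ^{-1/2}$, so
$$\mathbb E\max_f|X_b(f)|^3\le CT^{a/8}J^{-3/2}.$$
A Gaussian vector with the same covariance obeys the same bound.

Let $\beta=(\log T)^2$. The function $\beta^{-1}\log\sum_fe^{\beta x_f}$ is uniformly within $o(1)$ of $\max_fx_f$. Its third derivative in a direction $y$ is at most $8\beta^2\max_f|y_f|^3$ in absolute value. Replace the $X_b$ one at a time by independent Gaussian vectors with the same covariance. The first- and second-order Taylor terms have matching expectations, so the total error is at most $C\beta^2T^{a/8}J^{-1/2}=o(1)$.

The Gaussian sum has $1-O(T^{-a/2})$ times the covariance of $\mathcal Z$. Since $\mathbb E\max_f\mathcal Z(f)=O(\sqrt{\log T})$, this factor contributes $o(1)$. ∎

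We now construct gains which attain the bounds of Theorem 8.

**Theorem 10.** *If $d\ge2$, then $\liminf\mathbb E\,\mathrm{Reg}_T/\log T\ge2\lfloor d/2\rfloor\gamma^2$. If $d=1$, then $\liminf\mathbb E\,\mathrm{Reg}_T/\log\log T\ge2\gamma_\pm^2$.*

*Proof.* Let $(r,\bar\gamma)=(\lfloor d/2\rfloor,\gamma)$ if $d\ge2$, and $(r,\bar\gamma)=(1,\gamma_\pm)$ if $d=1$. We may assume $\bar\gamma>0$. Fix $0<\gamma_0<\bar\gamma$.

*Placing poles in the idle directions.* Let $\Pi:\mathbb R^n\to\mathbb R^d$ be a linear surjection with kernel $\mathcal S$. Then $\Pi V=0$, and $\Pi F=F'\Pi$ for a stable matrix $F'$. Put $B'=\Pi\tilde B$. The pair $(F',B')$ is controllable, because the columns of all $F^jB$ and $F^jV$ span $\mathcal R=\mathbb R^n$.

Choose $d$ distinct *base poles* $\lambda_1^0,\dots,\lambda_d^0$ outside the spectrum of $F'$, as follows. We call the first $r$ of them *active*.

- If $d\ge2$, the active poles are $e^{\mathrm i\theta_i}$ with $\theta_i\in(0,\pi)$. The next $r$ poles are their conjugates. If $d$ is odd, the last pole lies in $(-1,1)$.
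- If $d=1$, the only pole is $1$ or $-1$.

Since $G$ is continuous and $\|G(\bar z)\|=\|G(z)\|$, we can arrange that $\|G(1/\lambda_i^0)\|>\gamma_0$ for $i\le r$.

Given poles $\lambda_i$ and vectors $v_i\in\mathbb C^m$ with this conjugation symmetry, put $\xi_i=(F'-\lambda_iI)^{-1}B'v_i$. Suppose the $\xi_i$ form a basis. Then $E\xi_i=v_i$ defines a real $m\times d$ matrix $E$, and $(F'-B'E)\xi_i=\lambda_i\xi_i$. Let $l_i^\top$ be the dual basis.

A controllable pair admits a real feedback with any prescribed self-conjugate spectrum (Wonham, 1967). Apply this to the base poles, and let $v_i$ be the images of the closed-loop eigenvectors under that feedback. This shows that $\det[\xi_1,\dots,\xi_d]$ is a nonzero polynomial in the real and imaginary parts of the $v_i$. It is therefore nonzero on a dense set. So we can fix unit vectors $v_i$ for which the $\xi_i$ form a basis at the base poles, and
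$$\sigma_i:=\|G(1/\lambda_i^0)v_i\|>\gamma_0\qquad(i\le r).$$

For $D\in\mathbb R^{m\times n}$, define
$$\varphi(z)=zD(I-zF)^{-1}V,\qquad\psi(z)=zD(I-zF)^{-1}\tilde B .$$
For $i\le r$, put $c_i^\top=-l_i^\top B'\varphi(1/\lambda_i^0)$, with $l_i$ evaluated at the base poles. Controllability gives $l_i^\top B'\ne0$, so each $c_i$ is a nonzero linear function of $D$. Fix a real $D$ for which all $c_i\ne0$.

*The gains and their filters.* Let $\kappa_i=\|c_i\|^2$ if $d\ge2$, and $\kappa_1=\|c_1\|^2/2$ if $d=1$. Move each active pole, together with its conjugate, to a point
$$\lambda_i=\lambda_i^0+o(1)\quad\text{with}\quad|\lambda_i|=1-\kappa_i/\ell,$$
where $\ell\to\infty$. Keep $D$, the $v_i$ and any remaining pole fixed. Then $E$ and the $l_i$ converge to their base values. For $\alpha>0$ with $\alpha\sqrt\ell\to0$, let $\eta=\alpha/\sqrt\ell$ and
$$K=K_\star+H^{-1/2}(E\Pi+\eta D).$$

The matrix inversion lemma gives
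$$\Psi(z):=\big(I+zE(I-zF')^{-1}B'\big)^{-1}=I-\sum_{i=1}^d\frac{z\,v_il_i^\top B'}{1-\lambda_iz}.$$
By (3) and $\Pi V=0$, we have $(\Psi^{-1}+\eta\psi)h^K=\eta\varphi$. Using also $\det(I+XX')=\det(I+X'X)$, we obtain
$$h^K=\eta(I+\eta\Psi\psi)^{-1}\Psi\varphi,\qquad \det(I-zF_K)=\det\big(I-z(F-\tilde BE\Pi)\big)\det(I+\eta\Psi\psi).$$
The eigenvalues of $F-\tilde BE\Pi$ are those of $F|_{\mathcal S}$ together with the $\lambda_i$.

On a disc $|z|\le1+c/\ell$ we have $\Psi=O(\ell)$, and so $\eta\Psi\psi=O(\alpha\sqrt\ell)=o(1)$. Hence $K$ is stabilizing. Moreover, $h^K/\alpha$ and $Gh^K/\alpha$ are analytic and $O(\sqrt\ell)$ on this disc. If $\ell\le T^{1-2a}$, Cauchy's estimates give the tail condition of Lemma 9 for both.

For $i\le r$, the function $(\varphi(z)-\varphi(1/\lambda_i))/(1-\lambda_iz)$ is uniformly bounded on the unit disc. It follows that
$$\Big|\frac{h^K}\alpha-\sum_{i\le r}f^{(i)}\Big|=o(1),\qquad f^{(i)}=\frac z{\sqrt\ell}\Big(\frac{v_ic_i^\top}{1-\lambda_iz}+\frac{\bar v_i\bar c_i^\top}{1-\bar\lambda_iz}\Big), \tag{11}$$
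where the conjugate term is omitted if $d=1$. The same argument applies to $G$. It shows that $Gf^{(i)}$ is within $o(1)$ of the filter obtained from $f^{(i)}$ by replacing $v_i$ with $G(1/\lambda_i^0)v_i$.

The $H_2$ inner product of $1/(1-\lambda z)$ and $1/(1-\lambda'z)$ is $1/(1-\lambda\overline{\lambda'})$. Our choice of $\kappa_i$ therefore gives $|f^{(i)}|\to1$ and $|Gf^{(i)}|\to\sigma_i$. Filters $f^{(i)}$ with different indices are asymptotically orthogonal, so $|h^K/\alpha|^2\to r$.

*Choosing the poles in hindsight.* We let each active pole range independently over $N$ deterministic values.

- If $d\ge2$, fix $a\in(0,1/4)$ and take $\ell=T^{1-2a}$. Let $\arg\lambda_i=\theta_i+j(\log T)/\ell$ for $1\le j\le N=\lfloor\ell/\log^2T\rfloor$. Then $\log N\sim(1-2a)\log T$. Two different choices of $Gf^{(i)}$ have inner product $o(1)$, because $|1-\lambda\overline{\lambda'}|\ge c(\log T)/\ell$.
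- If $d=1$, take $a=1/4$ and keep the pole real. Let $\ell$ range over the numbers $T^{1/4}(\log T)^j\le T^{1/2}$ with $j\ge0$. Then $\log N\sim\log\log T$. Two different choices of $Gf^{(1)}$ have inner product $O(\sqrt{\ell\ell'}/(\ell+\ell'))+o(1)=o(1)$.

Take $\alpha=\gamma_0\sqrt{2\log N/T}$, which satisfies $\alpha\sqrt\ell\to0$. This defines a set $\mathcal K$ of at most $N^r$ stabilizing gains. All the estimates above are uniform over it.

The Sudakov–Fernique inequality says that the expected maximum of a centered Gaussian vector is monotone in the variances of its pairwise differences. Comparing with independent variables, the maximum of $\mathcal Z(Gf^{(i)})$ over the $N$ choices of $\lambda_i$ has mean at least $(\sigma_i-o(1))\sqrt{2\log N}$.

These $r$ maxima are attained simultaneously in $\mathcal K$, since $f^{(i)}$ depends only on the choice of $\lambda_i$. The error in (11) changes the expected Gaussian maximum by $o(\sqrt{\log N})$. Lemma 9 now gives
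$$\mathbb E\max_{K\in\mathcal K}M_T(Gh^K)\ge\alpha(r\gamma_0-o(1))\sqrt{2T\log N},\qquad \mathbb E\max_{K\in\mathcal K}\|h^K\omega\|_T^2\le(r+o(1))\alpha^2T .$$
The terminal terms in (4) are bounded below. Thus
$$\mathbb E\,\mathrm{Reg}_T\ge\big(4r\gamma_0^2-2r\gamma_0^2-o(1)\big)\log N .$$
Let $\gamma_0\to\bar\gamma$, and let $a\to0$ if $d\ge2$. ∎

## 6 Policy regret bounds

We can now state the pairwise regrets of the three policies.

**Theorem 11.** *Let $(A,B)$ be stabilizable, $(A,Q^{1/2})$ detectable and $R\succ0$. Let the noise be i.i.d., bounded and centered. As $T\to\infty$, the following hold.*

1. *The regret of the optimal online policy against the optimal offline linear policy behaves as follows.*
   - *If $d=0$, then $\mathrm{Reg}_T\to\sum_ia_iZ_i^2$ in law and $\mathbb E\,\mathrm{Reg}_T\to c_\star$, as in Theorem 7.*
   - *If $d=1$, then $\mathrm{Reg}_T/\log\log T\to2\gamma_\pm^2$ in $L^1$.*
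   - *If $d\ge2$, then $\mathrm{Reg}_T/\log T\to2\lfloor d/2\rfloor\|G\|_\infty^2$ in $L^1$.*
2. *Every causal policy has expected regret at least $\mathbb E\,\mathrm{Reg}_T-C$ against the optimal offline linear policy.*
3. *The optimal online policy and the optimal offline linear policy both have expected regret $(|G|^2+o(1))T$ against the optimal offline policy.*

Part 3 recovers the linear regret found by Goel and Hassibi, with the constant in the form given by Yu et al. (2020, Theorem 3.2). Part 1 replaces their $o(T)$ estimate.

*Proof.* The case $d=0$ is Theorem 7. For $d\ge1$, combine Theorems 8 and 10 with the identity $\mathbb E|X|=2\,\mathbb EX_+-\mathbb EX$.

For part 2, we may assume that the policy has finite expected cost, so that its deviation is square integrable. Causality gives $\mathbb E\langle\omega,Ge\rangle_{T-\tau}=0$. By (5), its expected cost is at least $\mathbb E\,\mathrm{cost}_T(K_\star)-C$.

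For part 3, write $\langle\omega,Ge\rangle_T=\langle y,e\rangle_T$, where $y_t=\sum_{j<T-t}G_j^\top\omega_{t+j}$. Then $\mathbb E\|y\|_T^2=T|G|^2+O(1)$. The offline policy may choose any deviation. Taking $e=y$ in (4) shows that the expected regret of $K_\star$ is at least $T|G|^2-C$. Maximizing (5) over $e$ shows that it is at most $T|G|^2/(1-\varepsilon)+C$, for every fixed $\varepsilon$. The claim for the offline linear policy then follows from part 1. ∎

Part 2 also applies when the noise is adversarial, since a worst case is at least an average. Suppose the adversary's disturbance set contains the support of a bounded centered law with $d\ge2$. Then every online algorithm has worst-case regret at least $(2\lfloor d/2\rfloor\gamma^2-o(1))\log T$ against the stabilizing gains.
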